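# Location adaptive cross-validation can lose the minimax rate in the partial linear model with functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** Local cross-validation is known to minimize, asymptotically, the average squared error in a window around each point. We show that this does not make the resulting estimator optimal, even in rate. We work with a one-parameter family of curves, a design density bounded above and below, a Lipschitz regression operator, independent Gaussian errors and linear covariates, and windows of deterministic radius. The candidate bandwidths form a fine grid that covers the order $n^{-1/3}$ and extends up to $n^{-a}$, where $0<a<1/3$. Up to logarithms, global cross-validation then attains the minimax rate $n^{-2/3}$. Local cross-validation with indicator or truncated Gaussian weights, on windows whose radius is a large multiple of $n^{-a}$, has exact worst-case rate $n^{-8/15-2a/5}$, again up to logarithms. The lower bound extends to every rule that is nearly optimal in all windows, including the oracle. Exponential weights restore the rate $n^{-2/3}$, up to logarithms, for every radius between $n^{-1/3}\log n$ and 1.

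**Keywords** Local bandwidth · Cross-validation · Functional data · Lower bound · Partial linear regression

**Mathematics Subject Classification** 62G08 · 62G20

## 1 Introduction

Local cross-validation chooses the bandwidth at a point $t$ by minimizing squared leave-one-out residuals in a window around $t$. It was developed for densities by Hall and Schucany (1989) and Mielniczuk et al. (1989), for regression by Vieu (1991), and for functional regression by Benhenni et al. (2007). Aneiros-Pérez and Vieu (2011), hereafter AV, extended it to the semi-functional partial linear model. Their Theorem 2 states that the selected bandwidth $\hat h_t$ asymptotically minimizes the average squared error over the window.

That theorem evaluates $\hat h_t$ as if it were used throughout the window. In prediction it is used only at the centre. AV study the resulting predictor by simulation, where it is sometimes better and sometimes worse than the global one (their Tables 3 and 5). They regard the shape of the window weights as a minor matter. Two questions remain. Does optimality in every window carry over to the predictor? Can the shape of the weights affect the answer?

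Earlier results do not settle these questions. Fan et al. (1996) cross-validate a smooth bandwidth function, and Yang (2008) studies localized selection among regression procedures. Lepski et al. (1997) and Chatterjee et al. (2024) obtain local adaptivity with other selection rules. On the negative side, cross-validation is known to be unstable when it is localized too much (Hall and Kang 2005; Dahlhaus and Richter 2019), and Cai and Low (2005) determine the logarithmic cost of adapting on small neighbourhoods. The closest impossibility result we know is that of Devroye and Lugosi (2000): in density estimation, no data-driven rule can compete with the best *variable* bandwidth.

We show that local cross-validation can lose a power of $n$ against the best *constant* bandwidth, and we find the worst-case exponent. The loss occurs with the curves of AV's first simulation, and it can occur under all their hypotheses. It is not caused by noise in the criterion, since the oracle for the window error suffers it too. Within the class studied here, replacing the indicator weights by exponential ones removes it. We know of no earlier result of either kind.

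Sections 2 and 3 describe the model and the selectors. Section 4 states the results, Sect. 5 constructs the unfavourable design, and Sect. 6 discusses the scope of the results. Proofs are in the Appendix.

## 2 The model and estimators

We observe $n$ independent copies of $(Y,X,T)$, where
$$Y=r(X,T)+\varepsilon=X^\top\beta+m(T)+\varepsilon,\qquad \beta\in\mathbb R^p .$$
As in Sect. 5.1 of AV, the curves are parabolas and the semi-metric is the $L^2[0,1]$ distance between first derivatives. Write a curve as $z\mapsto\sqrt3\,t\,(z-1/2)^2+\text{constant}$, with $t\in[0,1]$. The semi-metric is then $|t-t'|$, so we identify each curve with $t$.

Put
$$w_{h,j}(t)=\frac{K(|t-T_j|/h)}{\sum_l K(|t-T_l|/h)},\qquad \mathbf W=(w_{h,j}(T_i))_{i,j}.$$
Let $\mathbf X$ be the matrix with rows $X_i^\top$, and let $\tilde{\mathbf X}=(\mathbf I-\mathbf W)\mathbf X$. The estimators are
$$\hat\beta_h=(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}\tilde{\mathbf X}^\top(\mathbf I-\mathbf W)\mathbf Y,\qquad \hat m_h(t)=\sum_jw_{h,j}(t)(Y_j-X_j^\top\hat\beta_h),$$
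and $\hat r_h(x,t)=x^\top\hat\beta_h+\hat m_h(t)$. Following AV, $\hat r_h^{\,i}$ omits observation $i$ from the kernel average but keeps $\hat\beta_h$.

## 3 Bandwidth selection

### 3.1 Global and local rules

For a weight function $G$, define
$$\mathrm{CV}_G(h)=\frac1n\sum_iG(T_i)\{Y_i-\hat r_h^{\,i}(X_i,T_i)\}^2,$$
$$\mathrm{ASE}_G(h)=\frac1n\sum_iG(T_i)\{\hat r_h(X_i,T_i)-r(X_i,T_i)\}^2 .$$
The global bandwidth $\hat h$ minimizes $\mathrm{CV}_1$ over a finite set $H_n$. The local bandwidth $\hat h_t$ minimizes $\mathrm{CV}_{G_t}$ over $H_n$, where
$$G_t(y)=g(|y-t|/k).$$
We call $g$ the profile and $k=k_n$ the radius, and we write $\mathrm{ASE}_t$ for $\mathrm{ASE}_{G_t}$. Ties go to the smallest bandwidth.

### 3.2 Prediction error

A *rule* is a measurable map $t\mapsto h_t\in H_n$. It may depend on the data and on the true model. Its error at an independent pair $(X^0,T^0)$ is
$$\mathrm{ISE}(h_\cdot)=E\big[\{\hat r_{h_{T^0}}(X^0,T^0)-r(X^0,T^0)\}^2\mid\text{data}\big].$$
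Apart from the noise variance, this is the quantity estimated in AV's Tables 3 and 5. We write $\mathrm{ISE}^G$ and $\mathrm{ISE}^L$ for the errors of $\hat h$ and $\hat h_\cdot$.

A rule is *$\eta$-optimal* if
$$\mathrm{ASE}_t(h_t)\le(1+\eta)\min_{h\in H_n}\mathrm{ASE}_t(h)\quad\text{for every }t\in[0,1].$$

## 4 Worst-case rates of the selectors

### 4.1 Assumptions

**(A1)** $X\sim N(0,\mathbf I_p)$, $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, and $T$ are independent. The density $f$ of $T$ satisfies $1/2\le f\le2$ on $[0,1]$, and $|m(t)-m(t')|\le|t-t'|$.

**(A2)** $K$ is nonincreasing and $C^2$ on $[0,1]$, and vanishes on $[1,\infty)$. Moreover $\kappa=-K'(1-)>0$ and $\int_0^1K=1/2$.

**(A3)** $H_n\subset[n^{-1/2},\bar h]$, where $\bar h=n^{-a}$ and $0<a<1/3$. It has at most $n$ elements, including some $h_0\in[n^{-1/3},2n^{-1/3}]$.

**(A4)** $g:[0,\infty)\to[0,1]$ is nonincreasing and integrable, with $g(0)=1$ and $g_1=g(1-)>0$. The radius is deterministic, with $n^{-1/3}\log n\le k\le1$.

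The lower bound needs two more conditions.

**(A5)** $g$ is Lipschitz on $[0,1)$ and vanishes on $[1,\infty)$.

**(A6)** $k=Ln^{-b}$, where $0<b\le a$ and
$$\theta=\tfrac15\big(\tfrac23-3a+b\big)>0 .$$
For some $\tau>\theta$, every closed subinterval of $[\bar h/2,\bar h]$ of length $n^{-\tau}\bar h$ meets $H_n$.

Positive constants $c,C$, and the meaning of "large $n$", may depend on $p,\sigma,K,g,a$ and, under (A6), on $b,L,\tau$. They never depend on $f$, $m$ or $\beta$.

**Remark 1** Condition (A2) covers the triangular and Epanechnikov kernels. Conditions (A4) and (A5) cover the indicator weights of AV's simulations, as well as Gaussian weights truncated at any fixed number of standard deviations.

Our conditions are compatible with those of AV. Take $f$ continuous, $K$ triangular, $1/4<b\le a$ and
$$H_n=\{\bar h(1+n^{-1/20})^{-j}:j=0,1,\dots\}\cap[n^{-2/5},\bar h].\tag{1}$$
Under (A1) and (A4)–(A6), their assumptions (4)–(15) then hold with $\phi(h)=h$, $\alpha=1$, $\gamma=1/2$ and $\tau_0=1/16$. (We read the last ratio in their (9) as $\phi(hs)/\phi(h)$, $0<s\le1$.) The additional conditions in their theorems also hold, since $n\bar h^4\to0$, $n^{1/4}\bar h\log\log n\to0$ and $h\ge n^{-2/5}$.

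### 4.2 Main results

The minimax rate for a Lipschitz regression function on an interval is $n^{-2/3}$ (Stone 1982). The first theorem shows that optimality in all windows can be incompatible with this rate.

**Theorem 1** *Assume (A1)–(A6) and let $m(t)=t$. There are $\eta>0$ and $L_0$, depending only on $g$, such that the following statements hold when $L\ge L_0$.*

*(i) For every large $n$ there is a density $f_n$, with $\|f_n-1\|_\infty\le C/\log n$, under which, with probability at least $1-n^{-2}$,*
$$\mathrm{ISE}(h_\cdot)\ge c\,n^{-2/3+\theta}(\log n)^{-3}\tag{2}$$
*for local cross-validation and for all $\eta$-optimal rules.*

*(ii) There are a single continuous density $f$, as uniformly close to 1 as desired, and a sequence $n_q\to\infty$ such that, almost surely, (2) holds for all these rules at $n=n_q$ for all large $q$.*

**Theorem 2** *Assume (A1)–(A4). For large $n$, with probability at least $1-n^{-2}$,*
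$$\mathrm{ISE}^G\le Cn^{-2/3}\log n,\qquad \mathrm{ISE}^L\le Cn^{-8/15-2a/5}.\tag{3}$$
*If also $k/(\bar h\log n)\to\infty$, then*
$$\sup_{t\in[0,1]}\frac{\mathrm{ASE}_t(\hat h_t)}{\min_{h\in H_n}\mathrm{ASE}_t(h)}\to1\quad\text{a.s.}\tag{4}$$

When $b=a$, we have $-2/3+\theta=-8/15-2a/5$. In that case the two theorems determine the worst-case rate of local cross-validation up to logarithms. As $a$ decreases to zero, its loss relative to the minimax rate approaches $n^{2/15}$.

**Corollary 1** *For every $\epsilon>0$ there is a fixed model, with indicator weights and bandwidth sets satisfying the hypotheses of Theorems 1 and 2 of AV, for which (4) holds and, almost surely,*
$$\mathrm{ISE}^G=O(n^{-2/3}\log n),\qquad\limsup_n\, n^{19/30+\epsilon}\,\mathrm{ISE}^L=\infty .$$
*Conversely, (A1)–(A4) and AV's condition $n(\max H_n)^4\to0$ imply $\mathrm{ISE}^L=O(n^{-19/30})$ almost surely.*

The last theorem shows that the shape of the weights decides the worst-case exponent.

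**Theorem 3** *Assume (A1)–(A4), with $g(x)=e^{-x}$ or $g(x)=e^{-x}1\{x<3\log n\}$. For large $n$, with probability at least $1-n^{-2}$,*
$$\mathrm{ISE}^L\le Cn^{-2/3}(\log n)^2 .$$

## 5 An unfavourable design

Write $\ell=\log n$. Fix an even $C^\infty$ function $\Phi$, supported on $[-1,1]$ and strictly decreasing on $[0,1]$, with $\int\Phi^2=1$. Under (A6), set
$$\omega=(n^{-2/3}k\bar h^2)^{1/5},\qquad\text{so that}\quad\bar h/\omega=L^{-1/5}n^\theta .$$

Let $I\subset[0,1]$ be an interval with $|I|\ge1/\ell$. Choose points $x_0<\dots<x_M$ in $I$, spaced $k+\omega/4$ apart and at distance at least $k$ from the ends of $I$, with $M\ge|I|/(2k)$. This is possible for large $n$. Define the *peaks*
$$F_1(x)=\ell^{-1}\omega^2\sum_{i=0}^M\Phi\Big(\frac{x-x_i}\omega\Big).$$

Next put $\lambda_j=2^j\ell n^{-1/3}$, and let $j^*$ be the largest index with $\lambda_{j^*}\le\bar h/\ell^2$. For large $n$, $1\le j^*+1\le\ell$. For each $i<M$, split $[x_i+k/3,x_i+2k/3]$ into equal zones numbered $0,\dots,j^*$. In zone $j$, place as many translates of $n^{-1/3}\lambda_j\Phi(\cdot/\lambda_j)$ as fit without overlapping. Call these the *ripples*, and let $F_2$ be their sum.

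The function $F=F_1+F_2$ is supported inside $I$, and
$$\int F''=0,\qquad\|F''\|_\infty\le C/\ell,\qquad\|F_2\|_\infty\le Cn^{-1/3}\bar h/\ell^2.\tag{5}$$
The unfavourable densities are those equal to $1+F''$ on $I$.

The mechanism is as follows. A peak at $x_i$ gives bandwidth $h$ two narrow spikes of bias, located at $x_i\pm h$. If the window is centred on the spike $x_i+h$, the corresponding spikes of the two neighbouring peaks are centred just outside its edges. The window error is therefore smallest for the bandwidths that have a spike at the centre. The ripples make small bandwidths unattractive, so the selector cannot escape to them.

## 6 Concluding remarks

For the weights in (A5), optimality in every window does not yield a rate-optimal predictor. Computing the window error more accurately would not help, since Theorem 1 covers its exact minimizer.

Theorem 3 rests on a classical idea. The exponential kernel is a resolvent of Brownian motion, and resolvents obey a maximum principle (Blumenthal and Getoor 1968). The same comparison underlies policy improvement (Howard 1960).

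This idea suggests weights for any semi-metric space. Let $\mathbf P$ be a doubly stochastic matrix that averages over close neighbours, and let $0<\vartheta<1$. Let $\mathbf c_h$ be the vector of squared leave-one-out residuals. At $T_i$, choose $h_i$ to minimize the $i$th coordinate of
$$U_h=(1-\vartheta)\sum_{j\ge0}\vartheta^j\mathbf P^{j+1}\mathbf c_h .$$
Since $U_h=(1-\vartheta)\mathbf P\mathbf c_h+\vartheta\mathbf PU_h$, the coordinatewise minimum $U$ satisfies $U_i\ge(1-\vartheta)(\mathbf P\mathbf c_{h_i})_i+\vartheta(\mathbf PU)_i$. Summing over $i$ gives
$$\sum_i(\mathbf P\mathbf c_{h_i})_i\le\sum_iU_i\le n\min_h\mathrm{CV}_1(h).$$
We have not derived a risk bound from this inequality in general spaces.

Our results have several limits. The upper bounds concern the class (A1). For $b<a$, the exponents in (2) and (3) differ by $(a-b)/5$. For other continuous profiles, such as the untruncated Gaussian, we prove only Theorem 2. The example is tuned to the deterministic sequences $k_n$ and $\bar h$, and it exploits the known dependence of the Nadaraya–Watson bias on the design density (Fan 1992). It does not cover a data-driven radius, an exactly uniform design or local linear smoothing.

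## Appendix

### Notation

Set $f=0$ outside $[0,1]$. Define the bias $B_h=N_h/D_h$, where
$$N_h(t)=\frac1h\int K\Big(\frac{|y-t|}h\Big)\{m(y)-m(t)\}f(y)\,dy,\qquad D_h(t)=\frac1h\int K\Big(\frac{|y-t|}h\Big)f(y)\,dy .$$
Let $\mathbf V$ be the leave-one-out matrix, with $V_{ii}=0$ and $V_{ij}=W_{ij}/(1-W_{ii})$ for $j\ne i$. Put $\nu_i(h)=\sigma^2\sum_jV_{ij}^2$ and
$$S_G(h)=\mathrm{CV}_G(h)-\frac1n\sum_iG(T_i)\varepsilon_i^2,\qquad Q_G(h)=\int GB_h^2f+\frac1n\sum_iG(T_i)\nu_i(h).$$
Thus $S_G$ and $\mathrm{CV}_G$ have the same minimizers. A subscript $t$ stands for $G_t$, and a subscript $J$ for the indicator of an interval $J$. We call $G:[0,1]\to[0,1]$ *unimodal* if every set $\{G>u\}$ is an interval.

### Auxiliary results

**Lemma 1** *Under (A1) and (A2), for $h\le1/2$ and $t,t'\in[0,1]$,*
$$|B_h(t)|\le h,\qquad|B_h(t)-B_h(t')|\le C|t-t'| .$$
*Moreover $\partial_hB_h(t)$ is locally Lipschitz in $h$, and $|\partial_h^2B_h(t)|\le C/h$ for almost every $h$.*

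*Proof* The first bound is immediate, and $1/4\le D_h\le2$. The function $m+B_h$ is a ratio of kernel averages. Its derivative is
$$\frac1{hD_h(t)}\int\partial_tK(|y-t|/h)\,\{m(y)-m(t)-B_h(t)\}f(y)\,dy .$$
The integrand is bounded and is supported on an interval of length $2h$. This proves the second bound.

For a bounded function $u$, let $A(h)=\int_0^hK(z/h)u(z)\,dz$. Since $K(1)=0$,
$$A'(h)=-h^{-2}\int_0^hzK'(z/h)u(z)\,dz .$$
Hence $A'$ is locally Lipschitz, and $|A^{(j)}(h)|\le Ch^{1-j}\sup_{[0,h]}|u|$ for $j=0,1,2$, almost everywhere when $j=2$. Both $hD_h(t)$ and $hN_h(t)$ have this form, with $|u(z)|\le4$ and $|u(z)|\le4z$ respectively. The quotient rule gives the last assertion. ∎

**Lemma 2** *Assume (A1)–(A3). For large $n$ there is an event $\Omega_n$, of probability at least $1-n^{-2}$, on which the following hold for all $h\in H_n$.*

*(a) For every unimodal $G$ and every interval $J\subset[0,1]$ with $|J|\ge n^{-1/2}$,*
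$$Q_G(h)\le C\Big(h^2+\frac1{nh}\Big)\Big(\int G+n^{-1/2}\Big),\qquad Q_J(h)\ge c\int_J\Big(B_h^2+\frac1{nh}\Big).$$

*(b) $|\hat\beta_h-\beta|^2\le C\ell/n$ and $\|\hat m_h-m-B_h\|_\infty^2\le C\ell/(nh)$. Also $\sum_i\varepsilon_i^2\le Cn$.*

*(c) For every unimodal $G$ and every $\delta\in[n^{-1/5},1]$,*
$$|S_G(h)-Q_G(h)|+|\mathrm{ASE}_G(h)-Q_G(h)|\le\delta Q_G(h)+\frac{C\ell}{\delta n}.$$

*Proof* We use Gaussian tails, Bernstein's inequality and the Hanson–Wright inequality (Rudelson and Vershynin 2013). The last states that, for a standard Gaussian vector $\xi$ and a fixed matrix $\mathbf A$,
$$P\{|\xi^\top\mathbf A\xi-\operatorname{tr}\mathbf A|>C(\|\mathbf A\|_F\sqrt x+\|\mathbf A\|x)\}\le2e^{-x}.$$
Every union bound below involves polynomially many events. It therefore suffices to take deviation levels equal to a large multiple of $\ell$.

*Part (a).* Apply Bernstein's inequality to intervals with endpoints in $n^{-1}\mathbb Z$. We may then assume that every interval $J\subset[0,1]$ of length at least $n^{-1/2}/2$ contains between $n|J|/4$ and $4n|J|$ design points.

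It follows that $w_{h,j}(t)\le C/(nh)$, and that each row and column of $\mathbf W$ has at most $Cnh$ nonzero entries. The row and column sums of $\mathbf W$ and $\mathbf V$ are thus bounded, and their rows sum to one. Consequently
$$\|\mathbf W\|+\|\mathbf V\|\le C,\qquad c/(nh)\le\nu_i(h)\le C/(nh).$$
This proves (a) for intervals. The representation $G=\int_0^11\{G>u\}\,du$ gives the general case.

*Part (b).* We may assume that $\max_i(|\varepsilon_i|+|X_i|)\le C\sqrt\ell$, that $|\boldsymbol\varepsilon|^2\le Cn$, and that the eigenvalues of $\mathbf X^\top\mathbf X/n$ lie in $[1/2,2]$.

The variables $K(|t-T_j|/h)\{m(T_j)-m(t)-B_h(t)\}$ are centred, are bounded by $Ch$, and have variance at most $Ch^3$. Bernstein's inequality, and Gaussian tails given the design, yield
$$\Big|\sum_jw_{h,j}(t)m(T_j)-m(t)-B_h(t)\Big|\le C\sqrt{h\ell/n},\tag{6}$$
$$\Big|\sum_jw_{h,j}(t)\varepsilon_j\Big|+\Big|\sum_jw_{h,j}(t)X_j\Big|\le C\sqrt{\ell/(nh)}\tag{7}$$
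on a grid of mesh $n^{-2}$. These bounds extend to all $t$, by Lemma 1 and the inequality $\sum_j|w_{h,j}(t)-w_{h,j}(t')|\le Cn|t-t'|$.

By (7), $\|\mathbf W\mathbf X\|_F^2=o(n)$. Hence the eigenvalues of $\tilde{\mathbf X}^\top\tilde{\mathbf X}$ exceed $n/4$. With $\mathbf m=(m(T_i))_i$,
$$\hat\beta_h-\beta=(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}\mathbf X^\top\mathbf u,\qquad\mathbf u=(\mathbf I-\mathbf W)^\top(\mathbf I-\mathbf W)(\mathbf m+\boldsymbol\varepsilon).$$
The vector $\mathbf u$ is independent of $\mathbf X$, and $|\mathbf u|\le C\sqrt n$. So we may assume $|\mathbf X^\top\mathbf u|\le C\sqrt{n\ell}$. This bounds $\hat\beta_h-\beta$, and (6) and (7) give the bound for $\hat m_h$.

*Part (c).* Let $\Delta_i=\hat r_h^{\,i}(X_i,T_i)-r(X_i,T_i)$ and $\mathbf B=(B_h(T_i))_i$. Then $\boldsymbol\Delta=\mathbf e+\mathbf z$, where
$$\mathbf e=\mathbf B+\mathbf V\boldsymbol\varepsilon,\qquad\mathbf z=\boldsymbol\zeta+(\mathbf I-\mathbf V)\mathbf X(\hat\beta_h-\beta),\qquad\boldsymbol\zeta=(\mathbf V-\mathbf I)\mathbf m-\mathbf B .$$
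The coordinates of $(\mathbf V-\mathbf W)\mathbf m$ are $O(1/n)$. Hence (6) and (b) give $|\boldsymbol\zeta|^2+|\mathbf z|^2\le C\ell$.

For an interval $J$, let $\Pi$ project on the coordinates with $T_i\in J$. Given the design, there are $O(n^2)$ such projections. Gaussian tails give
$$|\boldsymbol\varepsilon^\top\Pi\boldsymbol\zeta|\le C\ell,\qquad|\boldsymbol\varepsilon^\top\Pi(\mathbf I-\mathbf V)\mathbf X|\le C\sqrt{n\ell}.$$
Thus $|\boldsymbol\varepsilon^\top\Pi\mathbf z|\le C\ell$.

Put $\rho'=|\Pi\mathbf B|^2+\sigma^2\|\Pi\mathbf V\|_F^2$. Given the design, both $|\Pi\mathbf e|^2-\rho'$ and $\boldsymbol\varepsilon^\top\Pi\mathbf e$ are centred, the latter because $V_{ii}=0$. Each is the sum of a linear form with variance at most $C\rho'$ and a centred quadratic form with $\|\mathbf A\|_F^2\le C\rho'$ and $\|\mathbf A\|\le C$. Both are therefore $O(\sqrt{\rho'\ell}+\ell)$.

Let $\rho=nQ_J(h)$. Bernstein's inequality for $\sum_i1_J(T_i)B_h(T_i)^2$ gives $|\rho'-\rho|\le C(\sqrt{\rho\ell}+\ell)$. To obtain this for all $J$, bracket $J$ by intervals with endpoints in $n^{-1}\mathbb Z$, which changes the mean of that sum by $O(1)$. Since $nS_J(h)=|\Pi\boldsymbol\Delta|^2-2\boldsymbol\varepsilon^\top\Pi\boldsymbol\Delta$, we obtain
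$$|nS_J(h)-\rho|+\big||\Pi\boldsymbol\Delta|^2-\rho\big|\le C(\sqrt{\rho\ell}+\ell).$$

Finally, the error of $\hat r_h$ at observation $i$ is $\Delta_i+W_{ii}(\varepsilon_i-\Delta_i)$. Because $W_{ii}^2\le Cn^{-1/2}\nu_i(h)$,
$$\sum_{T_i\in J}W_{ii}^2(\varepsilon_i-\Delta_i)^2\le C\ell n^{-1/2}(\rho+\ell).$$
Hence $n\,\mathrm{ASE}_J(h)$ differs from $|\Pi\boldsymbol\Delta|^2$ by at most $C\sqrt\ell\,n^{-1/4}(\rho+\ell)$. The arithmetic–geometric mean inequality now gives (c) for intervals. Integration over level sets gives it for unimodal $G$. ∎

From now on we work on $\Omega_n$. By (A1),
$$\mathrm{ISE}(h_\cdot)=\int\big[|\hat\beta_{h_t}-\beta|^2+\{\hat m_{h_t}(t)-m(t)\}^2\big]f(t)\,dt .\tag{8}$$
Lemma 2(b) therefore gives, for every rule,
$$\mathrm{ISE}(h_\cdot)\le C\int_0^1\Big\{B_{h_t}(t)^2+\frac\ell{nh_t}\Big\}dt .\tag{9}$$

### Proof of Theorem 1

Define
$$\Psi(z)=2+2g_1-g_1\int_{z-1/4}^{z+1/4}\Phi^2 .$$
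This function is even, at least 2, and nondecreasing in $|z|$. Also $\Psi(1/8)<\Psi(1/2)$. Choose $\eta\in(0,1/4)$ so that
$$\Psi(1/2)-\eta>\frac{1+2\eta}{(1-2\eta)^2}\{\Psi(1/8)+\eta\}.\tag{10}$$
Let $L_g$ be the Lipschitz constant in (A5), and choose $L_0\ge12$ with $12L_g/L_0<\eta$. Note that $\bar h/k\le1/L_0$.

Let $f$ be any density satisfying (A1) and equal to $1+F''$ on $I$. Consider the points
$$t=x_i+v,\qquad1\le i\le M-1,\qquad(1-\eta)\bar h\le v\le\bar h .\tag{11}$$
Their windows, enlarged by $\bar h$, lie in $I$. On these windows, $f$ and $D_h$ are both $1+O(1/\ell)$. All estimates below are uniform in such $t$ and in $h\in H_n$.

Put $\psi(u)=uK(|u|)$. Since $m$ is the identity, $N_h(y)=\int\psi((x-y)/h)f(x)\,dx$. The function $\psi$ is odd and vanishes at $\pm1$. Its derivative is Lipschitz on $[-1,1]$, with $\psi'(\pm1)=-\kappa$. Two integrations by parts give, for $y$ in the window,
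$$N_h(y)=\frac\kappa h\{F(y+h)-F(y-h)\}+\frac1{h^2}\int_{y-h}^{y+h}\psi''\Big(\frac{x-y}h\Big)F(x)\,dx .\tag{12}$$
Through the first term, each peak contributes two spikes. Each spike has squared $L^2$ norm
$$E(h)=\frac{\kappa^2\omega^5}{\ell^2h^2}=\kappa^2\ell^{-2}kn^{-2/3}(\bar h/h)^2 .$$

*Step 1: small bandwidths.* The function $\Phi'''$ is nonzero and has integral zero. So it is bounded below by a positive constant on some interval $[y_0-2c_0,y_0+2c_0]\subset(-1,1)$. Put $h_1=c_0\lambda_{j^*}$, which has order $\bar h/\ell^2$. We claim that
$$Q_t(h)\ge ckn^{-2/3}/\ell\ge c'\ell E(\bar h)\qquad(h\le h_1).\tag{13}$$

For $h\le c_0\lambda_0$, this follows from the bound $Q_t(h)\ge ck/(nh)$ of Lemma 2(a).

Otherwise $c_0\lambda_j/2<h\le c_0\lambda_j$ for some $j\le j^*$. Take a ripple of scale $\lambda_j$ with centre $x'$, and a point $y$ with $|y-x'-\lambda_jy_0|\le c_0\lambda_j$. On $[y-h,y+h]$ we have $f'\ge cn^{-1/3}/\lambda_j^2$. Hence
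$$N_h(y)=\int_0^h\psi(x/h)\{f(y+x)-f(y-x)\}\,dx\ge cn^{-1/3}.$$
The window of $t$ contains a whole zone numbered $j$, whose length is at least $k/(3\ell)\gg\lambda_j$. Such points $y$ therefore occupy measure at least $ck/\ell$ in the window. Their weight is at least $g_1$, which proves (13).

*Step 2: large bandwidths.* Let $h_1<h\le\bar h$, so that $\omega/h\to0$. Apart from the spikes, $Q_t(h)$ has three contributions, all negligible.

- The contribution of $F_1$ to the integral in (12) is $O(\omega^3/(\ell h^2))$. Within the window it is supported on a set of length $O(h)$. Its squared norm is $O(\omega/h)E(h)$.
- The whole contribution of $F_2$ to (12) is $O(\|F_2\|_\infty/h)$. By (5), its squared norm on the window is $O(\ell^{-2})E(h)$.
- The variance part of $Q_t(h)$ is $O(k/(nh))=O(\ell^2n^{a-1/3})E(h)$.

The spikes have disjoint supports, and only five of them can meet the window. Those centred at $x_i\pm h$ lie inside it, with weights within $3L_g\bar h/k$ of 1. The spike centred at $x_{i+1}-h$ also lies inside, with weight within $3L_g\bar h/k$ of $g_1$.

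The other two are centred at $x_{i+1}+h$ and $x_{i-1}+h$. Put $z=(v-h)/\omega$, and parametrize each spike by its centre plus $\omega u$, $|u|\le1$. The offsets from $t$ are respectively
$$k+\omega(u-z+1/4)\qquad\text{and}\qquad-k+\omega(u-z-1/4).$$
The window thus contains the part $u<z-1/4$ of the first spike and the part $u>z+1/4$ of the second. Together these parts have squared norm
$$E(h)\Big(1-\int_{z-1/4}^{z+1/4}\Phi^2\Big).$$
Their weights are again within $3L_g\bar h/k$ of $g_1$.

Adding the contributions and using the triangle inequality in $L^2$, we get, for large $n$,
$$\Big|\frac{Q_t(h)}{E(h)}-\Psi\Big(\frac{v-h}\omega\Big)\Big|\le\frac{12L_g}{L_0}+o(1)\le\eta .\tag{14}$$

*Step 3: the selected bandwidth.* By (A6), there is $h^*\in H_n\cap[v-\omega/8,v]$. For large $n$ it satisfies $h^*\ge(1-2\eta)\bar h$. By (14),
$$Q_t(h^*)\le(1-2\eta)^{-2}\{\Psi(1/8)+\eta\}E(\bar h).$$
Since $E(h)\ge E(\bar h)$, relations (10), (13) and (14) imply
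$$Q_t(h)\ge(1+2\eta)Q_t(h^*)\qquad\text{whenever }|h-v|\ge\omega/2 .$$

They also give $nQ_t(h)\ge cn^{1/3-b}/\ell^2$ for all $h\in H_n$. Lemma 2(c), with $\delta=1/\ell$, then shows that both $S_t(h)$ and $\mathrm{ASE}_t(h)$ equal $(1+o(1))Q_t(h)$. Thus local cross-validation and every $\eta$-optimal rule satisfy
$$|h_t-v|<\omega/2 .$$

*Step 4: the error at the centre.* Apply (12) with $y=t$ and $h=h_t$. Since $k\ge12\bar h$, only the peak at $x_i$ contributes, and
$$N_{h_t}(t)=-\frac{\kappa\omega^2}{\ell h_t}\Big\{\Phi\Big(\frac{v-h_t}\omega\Big)+O(\omega/\bar h)\Big\}.$$
As $\Phi(1/2)>0$,
$$B_{h_t}(t)^2\ge\frac{c\,\omega^4}{\ell^2\bar h^2}=c\,\ell^{-2}n^{-2/3}\,\frac k\omega .$$
This is of larger order than $\ell/(n\bar h)$. By Lemma 2(b), the same lower bound holds for $\{\hat m_{h_t}(t)-m(t)\}^2$, with a smaller constant.

The points (11) occupy measure at least $c|I|\bar h/k$. Hence (8) gives
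$$\mathrm{ISE}(h_\cdot)\ge c|I|\,\ell^{-2}n^{-2/3}\,\bar h/\omega\ge c'\ell^{-3}n^{-2/3+\theta}.$$
Taking $I=[0,1]$ proves (i).

*Step 5: a single density.* Let $I_q=[2^{-q},2^{1-q}]$ for $q\ge1$. Choose an increasing sequence $n_q$ with $n_1$ large and $\log n_q\ge2^q$. Let $F^{(q)}$ be the function of Sect. 5 for the pair $(n_q,I_q)$, and put
$$f=1+\sum_q(F^{(q)})''.$$
The summands have disjoint supports. By (5), $f$ is a continuous density and $\|f-1\|_\infty\le C/\log n_1$. Steps 1–4 apply to this density on $\Omega_{n_q}$. The Borel–Cantelli lemma proves (ii). ∎

### Proof of Theorem 2

Take $\delta=1/2$ in Lemma 2(c). For unimodal $G$, any minimizer $h$ of $S_G$ satisfies $Q_G(h)\le3Q_G(h_0)+C\ell/n$. Lemma 2(a) and (A4) give
$$Q_1(\hat h)\le Cn^{-2/3},\qquad Q_t(\hat h_t)\le Ckn^{-2/3}.\tag{15}$$
The first bound, together with Lemma 2(a) and (9), proves the assertion about $\mathrm{ISE}^G$.

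Partition $[0,1]$ into intervals $J$ with lengths in $[k/4,k/2]$. Fix one of them and let $H_J=\{\hat h_t:t\in J\}$. For $t\in J$ we have $G_t\ge g_11_J$. So (15) and Lemma 2(a) imply
$$\int_JB_h^2\le C|J|n^{-2/3},\qquad\frac1{nh}\le Cn^{-2/3}\qquad(h\in H_J).\tag{16}$$

Let $N=\lceil(\bar h^2n^{2/3})^{1/5}\rceil$. Divide $(0,\bar h]$ into the cells
$$\big(\bar h(j-1)^2/N^2,\ \bar hj^2/N^2\big],\qquad j=1,\dots,N.$$
Let $H_J'$ consist of the smallest and largest elements of $H_J$ in each cell that meets $H_J$. It has at most $2N$ elements.

On the first cell, $|B_h|\le\bar h/N^2$. For $j\ge2$, cell $j$ has length at most $2j\bar h/N^2$ and left endpoint at least $j^2\bar h/(4N^2)$. By Lemma 1, linear interpolation of $h\mapsto B_h(t)$ between two points of that cell has error at most $C\bar h/N^2$. Therefore
$$B_{\hat h_t}(t)^2\le2\sum_{h\in H_J'}B_h(t)^2+C\bar h^2/N^4\qquad(t\in J).$$
Integrate over $J$, apply (16), and sum over the partition. By (9),
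$$\mathrm{ISE}^L\le C\big(Nn^{-2/3}+\bar h^2N^{-4}+\ell n^{-2/3}\big)\le C\bar h^{2/5}n^{-8/15}.$$
This proves (3).

For (4), Lemma 2(a) gives $nQ_t(h)\ge ck/\bar h$ for all $t$ and $h$. Apply Lemma 2(c) with $\delta=\max\{n^{-1/5},(\ell\bar h/k)^{1/2}\}$, which tends to zero. Both $S_t(h)/Q_t(h)$ and $\mathrm{ASE}_t(h)/Q_t(h)$ are then $1+O(\delta)$, uniformly in $t$ and $h$. The Borel–Cantelli lemma completes the proof. ∎

### Proof of Corollary 1

Take the triangular kernel, indicator weights, the grid (1) and $L=L_0$. Choose $1/4<b<a$ so close to $1/4$ that $\theta>\max(0,1/30-\epsilon)$. Since $\theta<1/30$, condition (A6) holds with $\tau=1/20$. The first assertion follows from Remark 1, Theorem 1(ii) and Theorem 2. For the converse, apply (3) with $a=1/4$ and the Borel–Cantelli lemma. ∎

### Proof of Theorem 3

For $t\in\mathbb R$, let $U_h(t)$ be $S_G(h)$ for the weight $G(y)=e^{-|y-t|/k}$, and put $U=\min_{h\in H_n}U_h$. These functions are integrable. By Lemma 2,
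$$\int_{\mathbb R}U\le\int_{\mathbb R}U_{h_0}=2kS_1(h_0)\le Ckn^{-2/3}.\tag{17}$$

Set $h_t=\hat h_t$ on $[0,1]$. Elsewhere let $h_t$ minimize $U_h(t)$. Lemma 2 gives $\mathrm{CV}_1(h)+n^{-1}\sum_i\varepsilon_i^2\le C$, so truncating the profile changes $U_h(t)$ by at most $Cn^{-3}$. For both profiles, therefore,
$$U_{h_t}(t)\le U(t)+Cn^{-3}1_{[0,1]}(t).\tag{18}$$

Let $s=n^{-1/3}\le k$, and introduce the unimodal weights
$$\Lambda_t(y)=\frac{\sinh\{(s-|y-t|)_+/k\}}{\sinh(s/k)} .$$
Checking the cases $|x|\le s$ and $|x|>s$ gives the identity
$$2\cosh(s/k)e^{-|x|/k}-e^{-|x+s|/k}-e^{-|x-s|/k}=2\sinh\{(s-|x|)_+/k\}.$$
Now $S_G$ is linear in $G$, and $U_{h_t}(t\pm s)\ge U(t\pm s)$. Together with (18), this yields
$$S_{\Lambda_t}(h_t)\le\frac{2\cosh(s/k)U(t)-U(t+s)-U(t-s)}{2\sinh(s/k)}+\frac Cn1_{[0,1]}(t).$$
Integrating over $t$ and using (17), we obtain
$$\int_{\mathbb R}S_{\Lambda_t}(h_t)\,dt\le\tanh\Big(\frac s{2k}\Big)\int_{\mathbb R}U+\frac Cn\le\frac{C'}n .$$

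The integrand vanishes outside $[-s,1+s]$. By Lemma 2(c), it is at least $Q_{\Lambda_t}(h_t)/2-C\ell/n$. Hence
$$\int_0^1Q_{\Lambda_t}(h_t)\,dt\le C\ell/n .$$

Finally, $\Lambda_t(y)\ge1/3$ when $|y-t|\le s/2$. Lemma 2(a) and the Lipschitz bound of Lemma 1 give, for $t\in[0,1]$,
$$Q_{\Lambda_t}(h)\ge cs\Big\{B_h(t)^2+\frac1{nh}\Big\}-Cs^3 .$$
Since $s^3=1/n$, it follows that
$$\int_0^1\Big\{B_{\hat h_t}(t)^2+\frac1{n\hat h_t}\Big\}dt\le C\ell n^{-2/3}.$$
Inequality (9) concludes the proof. ∎
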